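# Learning the Whole Stopping Curve: Tight Transfer Bounds for Improving Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the improving multi-armed bandits problem, $T$ pulls are divided among $k$ arms whose rewards grow concavely with use. Blum, Garicano, Ravichandran and Sharma proposed designing algorithms for this problem from offline instances. They showed that $O(\log kT)$ instances suffice to tune the exponent of a power-law abandonment threshold. We determine how much of the algorithm can be learned under an arbitrary distribution over instances, and at what cost.

At constant accuracy, $\Theta(\log T\sqrt{\log k})$ instances are necessary and sufficient to compete with *every* threshold curve, provided the algorithms slightly perturb their estimate of the reward scale. Competing with every monotone stopping rule takes $T^{\Theta(\sqrt{\log k})}$ instances. The original one-parameter family needs only $\Theta(\log\log k)$ instances, and it can be tuned with $\Theta(T\log k)$ offline pulls in total. All lower bounds hold against learners that may output any bandit algorithm.

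## 1 Introduction

Many decisions involve options that get better as we invest in them. A model improves with further training, but its early performance says only so much about where it will end up. The *improving multi-armed bandits* (IMAB) problem [HKR16, PNGK23] models each option as an arm with a nondecreasing concave reward curve. Randomized algorithms can guarantee an $\Omega(1/\sqrt k)$ fraction of the optimal reward, and this order is best possible [BR25].

Recent work [BGRS25] uses offline data to go beyond this worst case. Its algorithm $\mathrm{PTRR}_\alpha$ visits the arms in random order and abandons an arm when its reward falls below a power law with exponent $\alpha$. The exponent is learned from past instances. Li [Li26] has since matched the worst-case guarantees of all exponents at once, with no data. The case for offline data therefore rests on finding an algorithm suited to the particular distribution.

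Consider a team that runs a hyperparameter search every month and keeps the learning curves. It has no reason to believe that the right threshold is a power law, and it would like the data to choose the whole curve. But a curve has $T$ free parameters, and a tiny change in one of them can alter the rest of a run. The data are also expensive. Recording one instance in full takes $kT$ pulls, which is the exhaustive search that the bandit algorithm was meant to avoid.

In this work, we find tight bounds for these problems. The upper bounds share one source: when the arms are in random order, a nested family of stopping rules uses only about $T\ln k$ distinct pulls altogether. This makes one parameter very cheap to tune. It also shows that, after averaging over the reward scale, the reward is $O(\log k)$-Lipschitz in the logarithm of the entire threshold curve.

### 1.1 Our Contributions

1. **The whole threshold curve** (Section 4). A learner can compete with all threshold curves from $O(\log T\sqrt{\log k}/\epsilon^2)$ instances, and this is optimal. The best curve can earn $\Omega(\sqrt k)$ times as much as the best $\mathrm{PTRR}_\alpha$. The algorithms in this family randomly perturb their scale estimate by a constant factor. Without the perturbation the sample complexity is at least polynomial in $T$. Without the random order it is polynomial in $k$.

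2. **Richer stopping rules** (Section 4). For monotone rules that may read an arm's whole history, we determine the sample complexity up to a constant in the exponent. Without monotonicity, no finite sample suffices.

3. **The exact cost of tuning $\mathrm{PTRR}_\alpha$** (Section 3). For the original family, with no perturbation, we give matching upper and lower bounds on both the number of instances and the number of offline pulls. The sample-optimal learner runs in time nearly linear in its number of pulls. For cumulative reward, this answers the questions on lower bounds and efficient implementation raised in [BGRS25].

At constant accuracy, confidence and perturbation size, and for $T\ge 2k$, the bounds are as follows.

| Family | Resource | Previous bound | This work |
|---|---|---|---|
| $\mathrm{PTRR}_\alpha$ | instances | $O(\log kT)$ | $\Theta(\log\log k)$ |
| $\mathrm{PTRR}_\alpha$ | offline pulls | $O(kT\log kT)$ | $\Theta(T\log k)$ |
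| All threshold curves | instances | none | $\Theta(\log T\sqrt{\log k})$ |
| All monotone stopping rules | instances | none | $T^{\Theta(\sqrt{\log k})}$ |
| All stopping rules | instances | none | not learnable |

**Related Work.** The closest works are [BGRS25] and the transfer framework of [SS25] on which it builds. They count the pieces of the loss as a function of a real parameter, which covers every bounded piecewise-constant loss. We treat cumulative reward, and we measure how far it can move rather than how often it changes. Appendix A discusses further work and the origins of our tools.

## 2 Preliminaries

A *curve* is a nondecreasing concave function $h:\{0,\dots,T\}\to[0,\infty)$ with $h(0)=0$. Throughout, $k\ge3$, $T\ge2$, and
$$\Lambda:=1+\ln k .$$

**Definition 2.1.** An *instance* $I$ consists of $k$ curves $f_1,\dots,f_k$ with values in $[0,1]$ and a scale estimate $m>0$. A bandit algorithm $\mathcal A$ sees $m$ and makes at most $T$ pulls. The $t$-th pull of arm $i$ reveals and earns $f_i(t)$. The *value* $U(\mathcal A,I)$ is the expected total reward divided by $T$.

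In [BGRS25], $m$ is proportional to the final reward $f^*(T)$ of the best arm. Our upper bounds assume nothing about $m$. Our lower bounds hold even when $f^*(T)$ is known.

**Definition 2.2.** A *stopping rule* $\sigma$ assigns a number of pulls $n_\sigma(h)\in[T]$ to each curve $h$, where the event $n_\sigma(h)=t$ depends only on $h(1),\dots,h(t)$. The algorithm $\mathrm{RR}_\sigma$ visits the arms in uniformly random order and pulls arm $i$ exactly $n_\sigma(f_i/m)$ times. It halts when the budget or the arms run out.

A function $\theta:[T]\to(0,\infty)$ defines the *threshold rule* that stops at the first $t$ with $h(t)<\theta(t)$, or at $T$ if there is none. The algorithm $\mathrm{PTRR}_\alpha$ is the case $\theta(t)=(t/\tau)^\alpha$, for a fixed integer $\tau\in[T/2,T]$. In [BGRS25], $\tau=T-k$ and $m=(\tau/T)f^*(T)$. We let $\alpha$ range over $[0,1]$. Including $\alpha=0$ only enlarges the benchmark.

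**Data-driven Problem Statement.** Instances are drawn independently from an unknown distribution $\mathcal D$. The arms within an instance may be arbitrarily correlated. Write $U_{\mathcal D}(\mathcal A)=\mathbb E_{I\sim\mathcal D}\,U(\mathcal A,I)$.

**Definition 2.3.** A learner draws offline instances, pulls each of their arms up to $T$ times, and outputs any bandit algorithm $\hat{\mathcal A}$. It *$(\epsilon,\delta)$-learns* a family $\mathcal F$ if, for every $\mathcal D$, with probability at least $1-\delta$,
$$U_{\mathcal D}(\hat{\mathcal A})\ge\sup_{\mathcal A\in\mathcal F}U_{\mathcal D}(\mathcal A)-\epsilon .$$
Its *sample complexity* is the number of instances it draws. Its *pull complexity* is its expected total number of pulls, in the worst case over $\mathcal D$.

We take $\epsilon,\delta\le1/2$. Maximizing value is the same as minimizing the average regret used in [BGRS25]. Our sample upper bounds also hold for the expected fraction of the optimal reward $\mathrm{OPT}$. Indeed, concavity gives $f_i(t)\le2\,\mathrm{OPT}/T$, so each instance can be rescaled by $T/(2\,\mathrm{OPT})$.

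## 3 Using the Random Order

We first prove the two lemmas behind all our upper bounds. We then apply them to $\mathrm{PTRR}_\alpha$.

### 3.1 Replaying a Family at Once

Fix an instance and an order. Let $h_j$ be the curve in position $j$ divided by $m$, and let $(j,t)$ denote its $t$-th pull. A rule $\sigma$ *requests* the pulls
$$A_\sigma=\{(j,t):t\le n_\sigma(h_j)\}.$$
For any set $A$ of pulls, let $P(A)$ be its first $T$ elements in lexicographic order, or all of $A$ if it has fewer. Let $u(A)$ be the total reward of $P(A)$ divided by $T$. Thus $\mathrm{RR}_\sigma$ *executes* $P(A_\sigma)$ and has realized value $u(A_\sigma)$.

**Lemma 3.1 (Comparison).** If $A\subseteq A'$, then $P(A')\cap A\subseteq P(A)$ and
$$|u(A)-u(A')|\le|P(A')\setminus A|/T .$$

*Proof.* A pull has no more predecessors in $A$ than in $A'$, which gives the inclusion. Hence $P(A')\setminus P(A)=P(A')\setminus A$. The set $P(A)\setminus P(A')$ is no larger, since $|P(A)|\le|P(A')|$. The bound follows because rewards lie in $[0,1]$. ∎

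A family $\Sigma$ of rules is *nested* if the functions $n_\sigma$ are totally ordered pointwise. Its *replay set* is $R=\bigcup_{\sigma\in\Sigma}P(A_\sigma)$.

**Lemma 3.2 (Replay).** For every instance and every nested family, $\mathbb E|R|\le T\Lambda$ over the random order.

*Proof.* Fix $j$, and condition on the set $S$ of arms in the first $j$ positions. Index the normalized curves by arm for this proof. If arm $i\in S$ is in position $j$, its number of pulls in $R$ is
$$q_i=\max_{\sigma\in\Sigma}\ \min\Big\{n_\sigma(h_i),\ \Big(T-\sum_{l\in S\setminus\{i\}}n_\sigma(h_l)\Big)_+\Big\}.$$
This does not depend on the order of the other arms.

We claim that $\sum_{i\in S}q_i\le T$, which is trivial if every $q_i$ is zero. Otherwise, for each $i$ with $q_i>0$, choose a maximizing rule $\sigma_i$. Let $\sigma^*=\sigma_{i^*}$ be the largest of these. Nestedness gives $q_l\le n_{\sigma^*}(h_l)$ for all $l\in S$. Also $q_{i^*}\le T-\sum_{l\ne i^*}n_{\sigma^*}(h_l)$. Adding these inequalities proves the claim.

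The arm in position $j$ is uniform on $S$, so it contributes at most $T/j$ pulls in expectation. Sum over $j\le k$. ∎

### 3.2 Sample and Pull Complexity of Learning $\alpha$

Algorithm 1 collects enough of an instance to evaluate $\mathrm{PTRR}_\alpha$ for every $\alpha$ in an interval. The variable $a$ is the smallest exponent, no less than $c$, that requests the next pull.

> **Algorithm 1: Replay$(I,J)$**, for an interval $J\subseteq[0,1]$ containing its left endpoint $c$.
>
> 1. Draw a random order of the arms. Let $S$ be an empty multiset.
> 2. For each arm $f$ in this order:
>    - Set $a\gets c$ and $t\gets0$.
>    - While $t<\tau$, $a\in J$, and fewer than $T$ elements of $S$ are at most $a$:
>      - Pull the arm, increase $t$ by one, and insert $a$ into $S$.
>      - If $t<\tau$, set $a\gets\max\{a,\ \ln(m/f(t))/\ln(\tau/t)\}$, where $m/0=\infty$.
>    - If $t=\tau$, pull the arm $T-\tau$ more times.

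**Theorem 3.3.**

(a) Running Algorithm 1 with $J=[0,1]$ on
$$N=O\Big(\frac{\log\log k+\log(1/\delta)}{\epsilon^2}\Big)$$
instances and returning the empirically best $\alpha$ $(\epsilon,\delta)$-learns $\{\mathrm{PTRR}_\alpha\}$. The number $p$ of pulls satisfies $\mathbb Ep\le2NT\Lambda$, and the learner uses $O(p\log p)$ operations on real numbers.

(b) The family can be $(\epsilon,\delta)$-learned with pull complexity $O\big(T\log k\,\log(1/\delta)/\epsilon^2\big)$.

*Proof Sketch.* As $\alpha$ varies, each pull in the replay set changes status at most twice, and each change moves the value by at most $1/T$. The expected total variation in $\alpha$ is therefore $O(\Lambda)$, and its logarithm controls the sample size. For (b), we split $[0,1]$ into $O(\Lambda)$ intervals and optimize within each at cost $O(T/\epsilon^2)$. See Appendix C. ∎

**Theorem 3.4 (Lower Bound).** Let $\epsilon\le1/2000$ and $\delta\le1/10$, let $k$ exceed an absolute constant, and let $T\ge4\sqrt k/\epsilon$. Every $(\epsilon,\delta)$-learner for $\{\mathrm{PTRR}_\alpha\}$ has sample complexity and pull complexity at least
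$$\Omega\Big(\frac{\log\log k+\log(1/\delta)}{\epsilon^2}\Big)\qquad\text{and}\qquad\Omega\Big(\frac{T\log k\,\log(1/\delta)}{\epsilon^2}\Big),$$
respectively.

*Proof Sketch.* Use $\Theta(\log k)$ types of arm whose multiplicities double from one type to the next. Each type is the majority of the survivors for some exponent. Whether a type is good remains hidden for $T/2$ pulls, so any algorithm must choose its type from offline data alone. See Appendix E.2. ∎

## 4 Learning the Entire Stopping Curve

We now let the data choose the shape of the threshold.

**Motivating Example.** A general threshold can improve on every power law by the full worst-case factor.

**Example 4.1.** Let $k$ be large, $T=\tau=k^2$ and $m=1$. The best arm is $\min\{1,(t+7)/T\}$ for $t\ge1$. All other arms are $\min\{2t/T,1/\sqrt k\}$.

If $T^{1-\alpha}\le2$, then $\mathrm{PTRR}_\alpha$ spends $\Omega(T/\sqrt k)$ pulls on each poor arm and reaches the best arm with probability $O(1/\sqrt k)$. If $T^{1-\alpha}>2$, its threshold at $t=k$ exceeds $\sqrt2\,k/T$, so it discards the best arm by then. In both cases its value is $O(1/\sqrt k)$. Any constant threshold in $(2/T,8/T]$ has value at least $1/2-1/k$.

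### 4.1 Algorithm Families

**Definition 4.2.** Let $\mathcal T$ be the set of threshold rules with $\theta:[T]\to[1/T,1]$. Let $\mathcal M\supseteq\mathcal T$ be the set of *monotone* rules, meaning those that satisfy:

- $n_\sigma(h)\le n_\sigma(h')$ whenever $h\le h'$ pointwise;
- $n_\sigma(h)=n_\sigma(\min\{h,1\})$, and $n_\sigma(h)=1$ if $h(1)<1/T$.

For $b\in(0,1]$, the algorithm $\mathrm{RR}^b_\sigma$ draws one number $\xi$ uniformly from $[0,b]$ and runs $\mathrm{RR}_\sigma$ with $me^{-\xi}$ in place of $m$. We write $\mathcal T^b$ and $\mathcal M^b$ for the resulting families.

The second condition fixes the range of relevant rewards. An arm with $h(1)<1/T$ cannot reach level $1$ by time $T$.

With $m=f^*(T)$, the set $\mathcal T$ contains the thresholds $(\tau/T)(t/\tau)^\alpha$ of [BGRS25]. Their competitive ratios tolerate a constant-factor underestimate of $m$ [BGRS25, Appendix B.1], so they survive the perturbation. More generally, competing with $\mathcal T^b$ means competing with every threshold curve whose performance is robust to underestimating $m$ by a factor of at most $e^b$. This includes $\theta\equiv6/T$ in Example 4.1.

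### 4.2 Stability of the Value

For $\epsilon\in(0,1]$, set $s_0=0$ and $s_i=\min\{T,\lfloor(1+\epsilon)(s_{i-1}+1)\rfloor\}$. This partitions $[T]$ into $O(\epsilon^{-1}\log T)$ *$\epsilon$-blocks* $\{s_{i-1}+1,\dots,s_i\}$. Let $\tilde n_\sigma$ be $n_\sigma$ rounded up to the end of its block, so that $n_\sigma\le\tilde n_\sigma\le(1+\epsilon)n_\sigma$.

**Lemma 4.3 (Stability).** Let $\sigma,\sigma'\in\mathcal M$ satisfy
$$\tilde n_\sigma(e^{-\rho}h)\le\tilde n_{\sigma'}(h)\le\tilde n_\sigma(e^{\rho}h)\quad\text{for every curve }h.\tag{1}$$
Then, on every instance,
$$|U(\mathrm{RR}^b_\sigma,I)-U(\mathrm{RR}^b_{\sigma'},I)|\le2\epsilon+4\rho\Lambda/b .$$

*Proof.* On each arm, at most an $\epsilon$ fraction of the pulls executed by a rounded rule are not requested by the original rule. By Lemma 3.1, rounding changes each of the two values by at most $\epsilon$.

Fix the order. For $\xi\in\mathbb R$, let $A(\xi)$ and $A'(\xi)$ be the pulls requested by $h\mapsto\tilde n_\sigma(e^\xi h)$ and $h\mapsto\tilde n_{\sigma'}(e^\xi h)$. The first of these families is nested. Let $R$ be its replay set.

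Both $A(\xi)$ and $A'(\xi)$ lie between $A(\xi-\rho)$ and $A(\xi+\rho)$. Comparing each with $A(\xi+\rho)$ by Lemma 3.1 gives
$$|u(A(\xi))-u(A'(\xi))|\le\frac2T\,\big|R\cap\big(A(\xi+\rho)\setminus A(\xi-\rho)\big)\big|.$$
The sets $A(\xi)$ increase with $\xi$. A fixed pull therefore belongs to this set difference only for $\xi$ in an interval of length at most $2\rho$. Averaging over $\xi\in[0,b]$ bounds the right side by $4\rho|R|/(bT)$. Now average over the order and apply Lemma 3.2. ∎

### 4.3 Sample Complexity

**Theorem 4.4.** For every $b\in(0,1]$, the family $\mathcal T^b$ can be $(\epsilon,\delta)$-learned from
$$O\Big(\frac{\log T\,\sqrt{(\log k)/b}+\log(1/\delta)}{\epsilon^2}\Big)$$
instances. The family $\mathcal M^b$ can be learned from $O\big(\epsilon^{-2}\big(T^{C\sqrt{(\log k)/(b\epsilon)}}+\log(1/\delta)\big)\big)$ instances, where $C$ is an absolute constant. Both learners output a member of the family.

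*Proof Sketch.* By Lemma 4.3, it suffices to describe a threshold to relative precision $\rho=\epsilon b/\Lambda$. Reward curves are concave, so only the concave hull of the threshold on each block matters. This hull takes $O(\sqrt{\epsilon/\rho})=O(\sqrt{\Lambda/b})$ bits to describe. Chaining over $\epsilon$ gives the first bound. A monotone rule is described by its behavior on a net of curves. See Appendix D. ∎

**Theorem 4.5 (Lower Bound).** Let $\epsilon\le1/2000$ and $\delta\le1/10$, and let $k$ exceed an absolute constant. Suppose that $T\ge\max\{k,(4/\epsilon)^8\}$ and $T^{-1/4}\le b\le1$. Learning $\mathcal T^b$ requires
$$\Omega\big(\epsilon^{-2}\log T\,\sqrt{(\log k)/b}\,\big)$$
instances. Learning $\mathcal M^b$ requires $\Omega\big(\epsilon^{-2}\,T^{c\sqrt{(\log k)/b}}\big)$ instances, where $c>0$ is an absolute constant.

*Proof Sketch.* Use arms that begin along tangents to the curve $\sqrt{t/T}$. Raising the threshold by a factor $e^\rho$ at one tangent point affects only that tangent, provided the points are $\Omega(\sqrt\rho)$ apart on a logarithmic scale. With doubling multiplicities, a change of size $\rho\approx b/\log k$ already halves the number of survivors, whatever the perturbation. This leaves $\Omega(\log T/\sqrt\rho)$ independent decisions to learn. See Appendix E.3. ∎

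The same construction shows that the random order, the perturbation and monotonicity are each needed.

**Proposition 4.6.** Assume the conditions of Theorem 4.5, with $\delta=1/10$.

(a) If the algorithms in $\mathcal T^b$ use a fixed order and $T\ge k^4$, the sample complexity is $\Theta(\epsilon^{-2}\log T\sqrt{k/b})$.

(b) With no perturbation, learning all rules in $\mathcal T$ requires $\Omega(T^{1/4}/\epsilon^2)$ instances.

(c) The family of all $\mathrm{RR}^b_\sigma$, over arbitrary stopping rules, has no finite sample complexity.

**Remark 4.7.** The covers built in Appendix D are valid on all instances at once, so the distributional assumption can be dropped. Suppose an arbitrary sequence of instances arrives and each is revealed after it is played. Exponential weights over the cover has expected average regret $O(\epsilon)$ against $\mathcal T^b$ after $O(\epsilon^{-3}\log T\sqrt{(\log k)/b})$ instances.

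## 5 Conclusion

We have determined the offline cost of designing abandonment rules for improving bandits at three levels of generality. A single exponent needs $\Theta(\log\log k)$ instances, a whole threshold curve needs polylogarithmically many, and a monotone rule needs quasi-polynomially many.

Several questions remain. Our learner for $\mathcal T^b$ is statistically optimal, but we have no polynomial-time implementation of it. Our bounds for $\mathcal M^b$ match only up to a constant in the exponent, at constant accuracy. We have also not treated best-arm identification or families that return to earlier arms, such as the hybrid family of [BGRS25].

## A Additional Related Work

*Learning to Stop.* Streeter [Str19] learns early-stopping policies from sampled training curves in order to minimize the expected time to reach a target. There the curves are independent draws from one distribution. Here a sample is a whole instance of correlated arms sharing one budget. Evaluating many policies on shared data goes back to [KMN99] and was applied to stopping problems in [GDB17]. For bandit transfer, [SS25] collect $\min\{k,Q_{\mathcal D}\}T$ pulls per instance, where $Q_{\mathcal D}$ is the expected number of pieces of the loss. They leave optimal data collection open.

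*Origins of the Tools.* Lemma 3.2 is a budgeted version of the classical count of records in a random permutation, which also underlies reservoir sampling [Vit85]. Its proof is a backwards analysis [Sei93]. Using randomness to spread out the discontinuities of an algorithm family is the idea behind smoothed algorithm selection [GR17] and dispersion [BDV18]. The new point in Lemma 4.3 is a Lipschitz constant that is logarithmic in $k$ and independent of the number of parameters. Our lower bounds use curves that agree until time $T/2$, as in [BR25, BGRS25], together with the method of [MT04] and Assouad's hypercube argument.

## B Results from Prior Work

**Fact B.1** (Dudley's and McDiarmid's inequalities; see [Wai19, Chapters 4–5]). Consider a class of $[0,1]$-valued functions and $N$ independent, identically distributed samples. Let $\mathcal N(r)$ be its covering number at radius $r$ in empirical $L_2$ distance. Let $Z$ be the largest absolute difference between an empirical and a true mean. Then
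$$\mathbb EZ\le\frac C{\sqrt N}\,\mathbb E\int_0^1\sqrt{\log(2\mathcal N(r))}\,dr,$$
and $Z\le\mathbb EZ+\sqrt{\ln(1/\delta)/(2N)}$ with probability at least $1-\delta$.

**Fact B.2** ([Bro76]). For $r\in(0,1]$, the concave $1$-Lipschitz functions $[0,1]\to[-1,1]$ can be partitioned into $\exp(O(r^{-1/2}))$ classes of diameter at most $r$ in the supremum norm.

**Fact B.3** (Median elimination [EMM06]). Given $s$ distributions on $[0,1]$, a total of $O(s\epsilon^{-2}\log(1/\delta))$ samples suffices to find one whose mean is within $\epsilon$ of the largest, with probability at least $1-\delta$.

**Fact B.4** ([KCG16, Lemma 1]). Suppose a learner adaptively samples Bernoulli sources and stops almost surely. Let two environments $\mathbb P,\mathbb P'$ differ only in source $j$, where the means are $x$ and $x'$. If $Z_j$ counts the samples from that source, then every event $\mathcal E$ determined by the learner's run satisfies
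$$\mathbb E[Z_j]\,\mathrm{kl}(x,x')\ge\mathrm{kl}(\mathbb P(\mathcal E),\mathbb P'(\mathcal E)).$$
Here $\mathrm{kl}$ is the binary relative entropy.

## C Full Proof of Theorem 3.3

Write $A_\alpha$ for the pulls requested by $\mathrm{PTRR}_\alpha$. This family is not quite nested, because $(t/\tau)^\alpha$ increases with $\alpha$ when $t>\tau$. It becomes nested if we truncate each rule at $\tau$ pulls per arm. Let $R_J$ be the replay set of the truncated rules with $\alpha\in J$, and let $W_J=|R_J|/T$. Lemma 3.2 gives $\mathbb EW_{[0,1]}\le\Lambda$.

**Lemma C.1.** The set $Q$ of pulls made by Replay$(I,J)$ contains $P(A_\alpha)$ for every $\alpha\in J$, and $|Q|\le2TW_J$.

*Proof.* For $t\le\tau$ and $\alpha\ge c$, the pull $(j,t)$ is requested exactly when $\alpha\ge a$, where $a$ is the value computed for it in Algorithm 1. By the inclusion in Lemma 3.1, it lies in $R_J$ exactly when $a\in J$ and the truncated rule with exponent $a$ executes it. This happens when fewer than $T$ earlier pulls have value at most $a$. It suffices to count earlier pulls in $R_J$, since the first $T$ such pulls are themselves executed at exponent $a$. By induction, the while loops make exactly the pulls in $R_J$.

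The final step at most doubles the number of pulls, as $T\le2\tau$. Now suppose $(j,t)\in P(A_\alpha)$. By Lemma 3.1, the truncated rule executes $(j,\min\{t,\tau\})$. Hence $(j,t)\in Q$. ∎

**Proof of (a).** On one instance, $P(A_\alpha)=P(A_\alpha\cap Q)$ by Lemma C.1. Apply Lemma 3.1 twice, with $A_\alpha\cap A_{\alpha'}\cap Q$ as the smaller set. This gives
$$|u(A_\alpha)-u(A_{\alpha'})|\le|(A_\alpha\,\triangle\,A_{\alpha'})\cap Q|/T.\tag{2}$$

The exponents requesting a given pull form an interval, since each test holds on a half-line, everywhere or nowhere. For each pull made on the $N$ instances, place mass $1/(NT)$ at each endpoint of its interval. The total mass is at most $2w$, where $w=p/(NT)$.

Choose at most $2w/r^2$ cut points so that each open interval left by the cuts has mass at most $r^2$. By (2), two exponents in the same open interval are at empirical $L_1$ distance at most $r^2$. Their empirical $L_2$ distance is then at most $r$. Counting the intervals and the cut points gives $\mathcal N(r)\le1+4w/r^2$. Fact B.1 and Jensen's inequality yield
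$$\mathbb EZ\le C'\sqrt{\log(2+\mathbb Ew)/N}.\tag{3}$$
Since $\mathbb Ew\le2\Lambda$, the stated $N$ gives $Z\le\epsilon/2$ with probability at least $1-\delta$. The empirical maximizer is then $\epsilon$-optimal.

For the running time, draw each order lazily and keep the $T$ smallest elements of $S$ in a heap. Once an arm receives no pull, no later arm does, and we can stop. To maximize, sort the interval endpoints and sweep $\alpha$ through them. For each instance, keep the currently requested pulls of $Q$ in a balanced tree with subtree counts and reward sums. Each of the $O(p)$ updates, and each query for the reward of the first $T$ elements, takes $O(\log p)$ operations. ∎

**Proof of (b).** We first obtain error $12\epsilon$ with probability at least $0.95$, using $O(T\Lambda/\epsilon^2)$ expected pulls. Fix an $\epsilon$-optimal exponent $\alpha^*$.

*Step 1: Partition.* Replay $n_0=\lceil10/\epsilon\rceil$ pilot instances on $[0,1]$. Give mass $1/(n_0T)$ to each value inserted into $S$. Choose cuts $0=c_0<\dots<c_s=1$ so that each $(c_i,c_{i+1})$ has mass at most $1$, with $s$ at most one more than the total mass. The *cells* are the intervals $[c_i,c_{i+1})$ and the point $\{1\}$. Their expected number is $O(\Lambda)$.

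For a cell $J$ with left endpoint $c_i$, a pull in $R_J$ is either executed at $c_i$ or has its value in the interior of $J$. So the pilot mean of $W_J$ is at most $2$.

Put $\omega(J)=\mathbb E\min\{W_J,1/\epsilon\}$, which is subadditive in $J$. If a fixed $J$ has $\omega(J)>4$, the Chernoff bound shows that its pilot mean is at most $2$ with probability at most $e^{-n_0\epsilon/2}<0.01$. Among intervals of the form $[\alpha^*,x)$ these events are nested, so their union also has probability at most $0.01$. The same holds for the intervals $[x,\alpha^*]$. Hence, with probability at least $0.98$, the cell $J^*$ containing $\alpha^*$ has $\omega(J^*)\le8$. Condition on this.

*Step 2: Nominate.* For each cell $J$, replay $n_1=\lceil C''/\epsilon^2\rceil$ fresh instances on $J$. Abort an instance just before its while loops would exceed $T/\epsilon$ pulls, and assign it value $0$ for every $\alpha$. Abandon the cell if its total would exceed $1600\,n_1T$ pulls. Otherwise, nominate its empirical maximizer.

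In $J^*$, an instance costs at most $16T$ pulls in expectation, so the cell is abandoned with probability at most $0.01$. An instance is aborted with probability at most $8\epsilon$, which lowers each mean by at most $8\epsilon$. Aborted instances contribute no mass in the proof of (3), so (3) applies with $\mathbb Ew\le16$. For large $C''$, we get $Z\le\epsilon$ with probability at least $0.99$. The nominee is then at most $10\epsilon$ worse than $\alpha^*$.

*Step 3: Select.* Apply Fact B.3 to the nominees and the default $\alpha=1$, with failure probability $0.01$. Each sample is one run on a fresh instance and costs at most $T$ pulls. Steps 2 and 3 cost $O(T/\epsilon^2)$ pulls per cell, and Step 1 costs $O(T\Lambda/\epsilon)$ in expectation.

*General $\delta$.* If $\ln(1/\delta)\ge\Lambda$, part (a) already gives the claimed bound. Otherwise, repeat the procedure $O(\log(1/\delta))$ times, so that some repetition succeeds with probability at least $1-\delta/2$. Apply Fact B.3 to these $O(\Lambda)$ outputs, with failure probability $\delta/2$. Both stages cost $O(T\Lambda\epsilon^{-2}\log(1/\delta))$ expected pulls. Rescaling $\epsilon$ finishes the proof. ∎

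## D Full Proof of Theorem 4.4

Reward curves are nondecreasing, so replacing $\theta$ by its running maximum does not change the rule. We may therefore assume that $\theta$ is nondecreasing. Define the *margin* of a curve $h$ on a block $B$ by
$$\mathrm{mar}_{\theta,B}(h)=\min_{t\in B}h(t)/\theta(t).$$

**Lemma D.1.** Let $0<\rho\le\epsilon\le1$. The nondecreasing functions $[T]\to[1/T,1]$ can be partitioned into $\exp(O(\log T/\sqrt{\epsilon\rho}))$ classes with the following property. For $\theta,\theta'$ in the same class, the margins of every curve on every $\epsilon$-block agree within a factor $e^\rho$.

*Proof.* Fix a block $B$ with right endpoint $s$. For $z\in[0,1]$, put
$$\ell_z(t)=1-z(1-t/s),\qquad \psi_{\theta,B}(z)=\min_{t\in B}\frac{\theta(s)}{\theta(t)}\,\ell_z(t).$$
On $B$ we have $\ell_z\ge1/(1+\epsilon)$, and the term $t=s$ equals $1$. Thus $\psi_{\theta,B}$ takes values in $[1/2,1]$, and $\psi_{\theta,B}(0)=1$. It is concave, being a minimum of affine functions of $z$.

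Only terms with $\theta(s)/\theta(t)\le1+\epsilon$ can attain the minimum. Their slopes in $z$ have magnitude at most $(1+\epsilon)(1-t/s)\le\epsilon$. We can therefore apply Fact B.2 to $(\psi_{\theta,B}-1)/\epsilon$, with $r=\rho/(4\epsilon)$. This gives $\exp(O(\sqrt{\epsilon/\rho}))$ classes per block. Within a class, $\ln\psi_{\theta,B}$ is determined pointwise to within $\rho/2$.

We also record each $\ln\theta(s_i)$ on a grid of spacing $\rho/2$. The result is a nondecreasing sequence of length at most $n=\lceil4\epsilon^{-1}\ln T\rceil$ on $q=O(\rho^{-1}\log T)$ levels. The number of such sequences is at most
$$\binom{n+q}{n}\le\exp\big(O(n\log(2+\epsilon/\rho))\big).$$
Altogether there are $\exp(O(n\sqrt{\epsilon/\rho}))$ classes. Within a class, each $\psi_{\theta,B}(z)/\theta(s)$ is determined up to a factor $e^\rho$.

Finally, a curve $h$ is the minimum of the lines through its consecutive points. These lines have nonnegative slope and intercept, so each equals $\lambda\ell_z$ for some $\lambda\ge0$ and $z\in[0,1]$. Hence $\mathrm{mar}_{\theta,B}(h)$ is the minimum of $\lambda\,\psi_{\theta,B}(z)/\theta(s)$ over a set of pairs $(\lambda,z)$ that does not depend on $\theta$. ∎

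**Threshold rules.** The rounded stopping time $\tilde n_\theta(h)$ is the end of the first block with margin below $1$, or $T$ if there is none. So two thresholds in the same class satisfy (1).

For $r\in(0,1]$, apply Lemmas D.1 and 4.3 with block parameter $r$ and $\rho=rb/\Lambda$. The functions $I\mapsto U(\mathrm{RR}^b_\theta,I)$ then have a cover of radius $6r$ in the supremum norm. The logarithm of its size is $O(D/r)$, where $D=\log T\sqrt{\Lambda/b}$. Since $\int_0^1r^{-1/2}dr<\infty$, Fact B.1 gives $\mathbb EZ=O(\sqrt{D/N})$. An approximate empirical maximizer therefore has the claimed sample complexity.

**Monotone rules.** Set $\rho=\epsilon b/(2\Lambda)$. Regard the curves with $1/T\le h(1)\le h(T)\le1$ as thresholds, and apply Lemma D.1 with block parameter $1$. Since $\mathrm{mar}_{h,B}(h)=1$, two curves in the same class agree pointwise within a factor $e^\rho$. One curve from each class gives a net $\mathcal G$ of size $\exp(O(\log T/\sqrt\rho))$.

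Now round stopping times to $\epsilon$-blocks. Suppose that $\tilde n_\sigma(e^\rho g)=\tilde n_{\sigma'}(e^\rho g)$ for all $g\in\mathcal G$. Given $h$ with $h(1)\ge1/T$, choose $g\in\mathcal G$ within a factor $e^\rho$ of $\min\{h,1\}$. Then
$$\tilde n_{\sigma'}(h)\le\tilde n_{\sigma'}(e^\rho g)=\tilde n_\sigma(e^\rho g)\le\tilde n_\sigma(e^{2\rho}h).$$
If $h(1)<1/T$, the outer inequality holds because its left side is the smallest possible value. Exchanging $\sigma$ and $\sigma'$ gives (1) with parameter $2\rho$.

By Lemma 4.3, $\mathcal M^b$ has a cover of radius $6\epsilon$ with at most $T^{|\mathcal G|}$ members. Hoeffding's inequality and a union bound show that $O(\epsilon^{-2}(|\mathcal G|\log T+\log(1/\delta)))$ instances suffice to choose an $\epsilon$-optimal member of the cover. Rescale $\epsilon$. ∎

## E Full Proofs of the Lower Bounds

Throughout, let $\eta=\epsilon/4$ and $\gamma=500\epsilon\le1/4$. The hypotheses of both theorems imply $T\ge1/\eta$.

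### E.1 Arms with Hidden Bits

For $v\in[0,1]$, define
$$g_0(v)=\min\{\tfrac32v,\tfrac{1+v}2\},\qquad g_1(v)=\min\{\tfrac32v,1\}.$$
These functions agree on $[0,1/2]$. Their integrals are $5/8$ and $5/8+1/24$.

Suppose each arm has two versions, indexed by $x\in\{0,1\}$. The versions agree for $t\le T/2$, and version $x$ is within $\eta$ of $g_x(t/T)$ for all $t$. Let $x_i$ be the version of arm $i$, and suppose $m$ does not depend on these bits. Let $\iota$ be the arm that a bandit algorithm pulls more than $T/2$ times, or arm $1$ if there is none.

**Lemma E.1.** The law of $\iota$ does not depend on the bits, and every bandit algorithm has value at most
$$5/8+\mathbb E[x_\iota]/24+2\eta.$$
A run that makes $w$ pulls elsewhere and then stays on arm $i$ has value at least $5/8+x_i/24-\eta-w/T$.

*Proof.* No observation depends on the bits until $\iota$ has been determined. For the value bounds, replace each curve by its $g_x$, at a cost of at most $\eta$.

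If $\iota$ receives more than $T/2$ pulls, every pull of another arm earns at most $3/4$. Every unused pull of $\iota$ would earn at least $3/4$. So the value is at most
$$\frac1T\sum_{t\le T}g_{x_\iota}(t/T)\le\int_0^1g_{x_\iota}+\frac1T.$$
If no arm receives more than $T/2$ pulls, the value is at most $3/8+1/T$. The last claim follows from $\frac1T\sum_{t\le T}g_x(t/T)\ge\int_0^1g_x$. ∎

We use the lemma as follows. Suppose a benchmark algorithm settles on an arm $i$ after at most $\eta T$ pulls in expectation. Then any algorithm whose value is at most $\epsilon$ below the benchmark's satisfies
$$\mathbb E[x_\iota]\ \ge\ \mathbb E[x_i]-24(\epsilon+4\eta)\ \ge\ \mathbb E[x_i]-\gamma/10.\tag{4}$$

### E.2 Proof of Theorem 3.4

**Hard family.** Let $L=\lfloor\frac12\log_2k\rfloor\ge16$ and $\nu=\lfloor k/2^L\rfloor$. For $l\le L$, use $2^{l-1}\nu$ arms of type $l$. The remaining arms have type $L+1$. Choose slopes $\frac32\ge c_1>\dots>c_{L+1}\ge\frac32-\eta$. With $v=t/T$, versions $0$ and $1$ of type $l$ are
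$$\min\{c_lv,\tfrac{1+v}2\}\qquad\text{and}\qquad\min\{c_lv,1\}.$$
Every curve ends at $1$. Set $m=\tau/T$.

All arms of one type share a bit, and the types have independent bits. Under $\mathcal D_0$, every bit is fair. Under $\mathcal D_j$, for $j\in[L]$, the bit of type $j$ has mean $\frac12+\gamma$ instead.

**Benchmark.** Define $\alpha_j\in(1/2,1)$ by $\tau^{1-\alpha_j}=c_j$. The threshold in reward units is $v(\tau/t)^{1-\alpha_j}$, which equals $c_j/T$ at $t=1$. It is always at most $c_jv$. It is also at most $v^{\alpha_j}\le\sqrt v\le(1+v)/2$. Hence $\mathrm{PTRR}_{\alpha_j}$ keeps types $1,\dots,j$ to the end and discards the others after one pull.

The first arm kept has type $j$ with probability at least $1/2$. The expected number of earlier arms is at most $k/(\nu+1)\le\sqrt k\le\eta T$. So under $\mathcal D_j$, the benchmark has $\mathbb E[x_i]\ge\frac12+\frac\gamma2$.

**Reduction.** For the learner's output, let $\pi_j$ be the probability that $\iota$ has type $j$. This depends only on the output algorithm. Under $\mathcal D_j$, we have $\mathbb E[x_\iota]=\frac12+\gamma\pi_j$. By (4), the event $\mathcal E_j=\{\pi_j\ge1/4\}$ has $\mathbb P_j(\mathcal E_j)\ge1-\delta$. At most four of these events can hold together, so $\sum_j\mathbb P_0(\mathcal E_j)\le4$.

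Let $Z_j$ count the offline instances in which some arm of type $j$ is pulled more than $T/2$ times. Only these instances reveal a sample of bit $j$. The relative entropy between a fair bit and a biased bit is at most $4\gamma^2$ in either direction.

**Pulls.** At least $L/2$ indices have $\mathbb P_0(\mathcal E_j)\le8/L\le1/2$. For each of them, Fact B.4 gives
$$4\gamma^2\,\mathbb E_0Z_j\ge\mathrm{kl}(\tfrac12,1-\delta)\ge\tfrac12\ln\tfrac1{4\delta}.\tag{5}$$
The learner makes at least $(T/2)\sum_jZ_j$ pulls. Its pull complexity is therefore $\Omega(TL\log(1/\delta)/\gamma^2)$.

**Instances.** A learner using $N$ instances has $Z_j\le N$, so (5) gives $N=\Omega(\log(1/\delta)/\gamma^2)$. Some $j$ also has $\mathbb P_0(\mathcal E_j)\le4/L$. Fact B.4 in the other direction gives
$$4\gamma^2N\ge\mathrm{kl}(0.9,4/L)\ge0.9\ln(L/4)-\ln2=\Omega(\log\log k).\qquad∎$$

### E.3 Proofs of Theorem 4.5 and Proposition 4.6

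Set $m=1$, $L=\lfloor\frac14\log_2k\rfloor$ and $\rho=b/L$. Then $T^{-1/2}\le\rho\le1$.

**Tangent lines.** Let $t_1=\lceil T^{1/4}\rceil$ and $t_{i+1}=\lceil e^{4\sqrt\rho}\,t_i\rceil$, and keep the $K$ terms that are at most $\sqrt T$. Since $t_i\sqrt\rho\ge1$, we have $t_{i+1}\le e^{8\sqrt\rho}t_i$. Hence $K=\Omega(\log T/\sqrt\rho)$. Define
$$\ell_i(t)=\frac{t+t_i}{2\sqrt{t_iT}}.$$
Then $\ell_i(t_i)=\sqrt{t_i/T}$, and for $j\ne i$,
$$\frac{\ell_i(t_j)}{\sqrt{t_j/T}}\ge\cosh(2\sqrt\rho)\ge1+2\rho\ge e^\rho.\tag{6}$$

A *shape* is a minimum of some of these lines. Given a shape $\varphi$, a multiplier $\lambda\in[1/e,1]$ and a bit $x$, define an arm by $f(0)=0$ and
$$f(t)=\min\{\lambda\varphi(t),\ \eta+(1-\eta)g_x(t/T)\}\qquad(t\ge1).$$
This is a curve. For $t\le\sqrt T$ we have $\varphi(t)\le T^{-1/8}\le\eta$, so $f=\lambda\varphi$ on $[1,\sqrt T]$. For all $t$ we have $\lambda\varphi(t)\ge tT^{-3/4}/(2e)\ge3t/(2T)$. Thus $g_x(t/T)\le f(t)\le g_x(t/T)+\eta$, and Lemma E.1 applies. Also $f(1)\ge1/T$ and $f(T)=1$.

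**Independent control of shapes.** For each family we find a set $\Phi$ of shapes with the following property.

> (★) For every $y\in\{0,1\}^\Phi$, some rule in the family acts as follows on each arm above with shape $\varphi\in\Phi$, under each perturbation $\xi\ge0$. It keeps the arm to the end if $\mu:=e^\xi\lambda\ge e^{\rho y_\varphi}$. Otherwise it discards the arm within $\sqrt T$ pulls.

For $\mathcal T$, take $\Phi=\{\ell_1,\dots,\ell_K\}$. Set $\theta(t_i)=e^{\rho y_{\ell_i}}\sqrt{t_i/T}$, and set $\theta=1/T$ elsewhere. An arm of shape $\ell_i$ passes at $t_i$ exactly when $\mu\ge e^{\rho y_{\ell_i}}$. In that case $\mu\ge1$, so by (6) it passes every other test.

For $\mathcal M$, take the shapes $\varphi_S=\min_{i\in S}\ell_i$ with $|S|=\lfloor K/2\rfloor$. The rule stops at once if $h(1)<1/T$. Otherwise it pulls $t_K$ times. It then keeps the arm to the end exactly when some $\varphi'\in\Phi$ satisfies
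$$h(t_i)\ge e^{\rho y_{\varphi'}}\varphi'(t_i)\quad\text{for all }i.$$
These levels are below $1$, so the rule lies in $\mathcal M$. An arm of shape $\varphi_S$ passes with $\varphi'=\varphi_S$ exactly when $\mu\ge e^{\rho y_{\varphi_S}}$. To pass with another shape $\varphi_{S'}$, it needs $\mu\ge e^\rho$, by (6) at an index in $S\setminus S'$. This proves (★) with $|\Phi|=2^{\Omega(K)}$.

**Hard family.** Group the shapes into $M=\lfloor|\Phi|/2\rfloor$ pairs. A hidden vector $z\in\{1,2\}^M$ names a *favored* shape in each pair. To draw an instance:

1. Choose a pair uniformly.
2. Let $\nu=\lfloor k/2^{L+1}\rfloor$. For each shape in the pair and each level $l=0,\dots,L-1$, create $2^l\nu$ arms with $\lambda=e^{-l\rho}$.
3. Fill the remaining positions with the first shape of the pair and $\lambda=e^{-L\rho}$.
4. Give bit $1$ to all arms of one shape and bit $0$ to all arms of the other. The favored shape gets bit $1$ with probability $\frac12+\gamma$.

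**Benchmark.** Use (★) with $y=0$ on favored shapes and $y=1$ on the others. Almost surely, $\xi\in(r\rho,(r+1)\rho)$ for some $r\in\{0,\dots,L-1\}$. The rule then keeps $(2^{r+1}-1)\nu$ arms of the favored shape and $(2^r-1)\nu$ of the other. It settles on the favored shape with probability at least $2/3$, so $\mathbb E[x_i]\ge\frac12+\frac\gamma3$.

It first discards at most $k/(\nu+1)\le2T^{1/4}$ arms in expectation. These cost at most $2T^{3/4}\le\eta T$ pulls in expectation.

**Information bound.** For the learner's output, let $q$ be the probability that $\iota$ has the favored shape, averaged over the pair. Then $\mathbb E[x_\iota]=\frac12+\gamma(2q-1)$. By (4), success forces $q\ge0.61$. Hence $\mathbb Eq\ge0.9\cdot0.61>0.54$ for every $z$.

Suppose $z$ and $z'$ differ in one pair. The laws of $N$ complete instances have relative entropy
$$\frac NM\,\mathrm{kl}\big(\tfrac12+\gamma,\tfrac12-\gamma\big)\le\frac{22\gamma^2N}M.$$
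By Pinsker's inequality, the probabilities of choosing the favored shape of that pair under $z$ and under $z'$ sum to at most $1+\sqrt{11\gamma^2N/M}$. Averaging over the pairs and over $z$ gives
$$0.54<\tfrac12+\tfrac12\sqrt{11\gamma^2N/M}.$$
Thus $N=\Omega(|\Phi|/\epsilon^2)$. Since $K=\Omega(\log T\sqrt{(\log k)/b})$, Theorem 4.5 follows. ∎

**Proof of Proposition 4.6.**

(a) For the upper bound, replace Lemma 3.2 by the trivial bound $|R|\le kT$. This replaces $\Lambda$ by $k$ in Lemma 4.3 and Appendix D.

For the lower bound, take $L=\lfloor k/2\rfloor$ and $\rho=b/L\ge T^{-1/2}$. Use one arm per shape and level, listed by decreasing level. The first arm kept then has the favored shape almost surely. Discarded arms cost at most $k\sqrt T\le T^{3/4}$ pulls. The rest of the argument is unchanged.

(b) Take $\xi=0$, $L=1$ and $\rho=T^{-1/2}$. The benchmark keeps exactly the favored arms of level $0$, and $K=\Omega(T^{1/4})$.

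(c) Keep $L$ and $\rho$ as in Theorem 4.5. Let $\Phi$ be any finite set of lines $(t+s)/(2\sqrt{sT})$ with real $s\in[T^{1/4},\sqrt T]$. The first two rescaled rewards of an arm determine both $s$ and $\mu$, so unrestricted rules satisfy (★). The set $\Phi$ can be arbitrarily large. ∎
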